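\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\dv}{\operatorname{div}}
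\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tu}{t^{\rm u}_{\rm rel}}

\title{A Polynomial Speed-Up of Third-Order Langevin Annealing\\ over Optimally Tuned Underdamped Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order and underdamped Langevin annealing have the same proved
continuous-time rate. We ask whether third-order dynamics can nevertheless be
much faster, even when the underdamped dynamics is optimally tuned. We show that
it can, for explicit smooth objectives on $\R^4$ that combine a double well with
a helical valley. Third-order annealing, with arbitrary fixed parameters and
logarithmic cooling, solves these problems within a time $T$. Under the same
cooling, underdamped annealing needs time $T^{2-\alpha}$ at every friction, where
$\alpha>0$ is arbitrarily small. If it may also choose any bounded non-increasing
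schedule, it still needs time $T^{3/2-\alpha}$ to reach the same failure
probability. We prove a polynomial separation of the $L^2$ relaxation times at
fixed temperature as well, and a general upper bound on such separations. The
main tool is a corrected screw momentum, which memory friction nearly conserves.
\end{abstract}

\section{Introduction}
Let $U:\R^d\to\R$ be a smooth non-convex objective, and suppose that we wish to
solve
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}U(x).
\end{equation}
Several Langevin diffusions solve \eqref{eq:problem} when their temperature is
lowered slowly. This paper asks whether one of them can be much faster than
another after the latter has been tuned as well as possible.

\paragraph{Simulated annealing and kinetic dynamics.}
Overdamped annealing converges when the temperature $\eps_t$ behaves like
$E/\log t$ with $E$ larger than the critical depth $D$ of the landscape
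\cite{GH86,HKS89}. The same is true of the \textit{underdamped Langevin dynamics}
(ULD) with friction $\Gamma>0$,
\begin{equation}\label{eq:uld}
 \dd X_t=V_t\dd t,\qquad
 \dd V_t=(-\nabla U(X_t)-\Gamma V_t)\dd t+\sqrt{2\Gamma\eps_t}\,\dd B_t;
\end{equation}
see \cite{Mon18,JM22,HTW24}. The friction does not affect the critical depth,
but it has a large effect on finite-time performance. For convex potentials at
fixed temperature, a well-chosen friction reduces the overdamped relaxation time
to its square root \cite{CLW23}. Eberle and L\"orler \cite{EL24} show that no lift
of the overdamped diffusion can do better. Tuned ULD is therefore a demanding
benchmark.

\paragraph{Third-order Langevin dynamics.}
The \textit{third-order Langevin dynamics} of Mou et al.\ \cite{MMW21} is
\begin{equation}\label{eq:third}
\begin{aligned}
 \dd X_t&=V_t\dd t,\qquad
 \dd V_t=(-\nabla U(X_t)+\lambda Z_t)\dd t,\\
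 \dd Z_t&=(-\lambda V_t-\gamma Z_t)\dd t+\sqrt{2\gamma\eps_t}\,\dd B_t.
\end{aligned}
\end{equation}
Chak, Kantas, and Pavliotis \cite{CKP23} anneal a variant with
temperature-dependent friction. Our starting point is the work of Wang and Zhu
\cite{WZ26b}, who anneal \eqref{eq:third} with fixed $\lambda,\gamma$. Their
continuous-time exponent equals the underdamped one, and the gain they prove lies
in the sufficient step-size conditions. They also compare the two dynamics
numerically, with a shared schedule and separately tuned parameters. The main
point estimates favor \eqref{eq:third}, but both confidence intervals reported
for the difference contain zero. Their Eyring--Kramers law \cite{WZ26a} gives a
constant-factor gain at matched parameters. For strongly convex potentials, Wang,
Wang, and Wu \cite{WWW26} analyze splittings of \eqref{eq:third} and report
numerical gains over tuned baselines. We know of no earlier result that separates
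\eqref{eq:third} from optimally tuned \eqref{eq:uld} by an unbounded factor.

\paragraph{Friction with memory.}
Eliminating $Z$ from \eqref{eq:third} gives the memory kernel
$\lambda^2e^{-\gamma t}$. A motion of frequency $\Omega$ therefore feels the
friction $\lambda^2\gamma/(\gamma^2+\Omega^2)$. Frequency dependence of this kind
underlies Grote--Hynes rate theory \cite{GH80}, colored-noise thermostats
\cite{CBP09}, and the memory-induced acceleration of barrier crossing studied in
\cite{KDB18}. Ottobre and Pavliotis \cite{OP11} prove hypocoercivity for such
dynamics. Pavliotis, Stoltz, and Vaes \cite{PSV21} find the dependence of the rate
on the parameters. In a one-dimensional periodic potential they also observe
numerically a diffusivity slightly above the overdamped value, which bounds the
underdamped one \cite{HP08}.

We make this effect polynomially large by winding a valley into a helix of radius
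$1/N$. Steady progress along the valley is then an oscillation of frequency about
$N$, which suggests a memory friction of order $N^{-2}$. The friction of ULD is
unaffected by the winding, so ULD can cross the valley quickly only if $\Gamma$ is
small. In that case it gains energy too slowly to leave an ordinary potential
well. The third-order dynamics does both tasks with one choice of parameters.

\paragraph{Contribution.}
We prove three results.
\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:anneal} and Corollary~\ref{cor:anneal} separate the two
annealing dynamics. The speed-up is nearly quadratic when ULD tunes its friction.
It has exponent nearly $3/2$ when ULD also tunes its schedule.
\item Theorem~\ref{thm:relax} separates the $L^2$ relaxation times at fixed
temperature.
\item Proposition~\ref{prop:ceiling} bounds the ratio of these relaxation times
for general potentials. For a fixed potential and fixed $\lambda,\gamma$, the ratio
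stays bounded as the temperature vanishes.
\end{enumerate}
Table~\ref{tab:summary} lists the exponents, with $\vartheta:=D/E<1$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llcc@{}}
\toprule
Task & Tuned by ULD & Third order, at most & ULD, at least\\
\midrule
Annealing, shared schedule & friction & $N^2$ & $N^{4/(2-\vartheta)}$\\
Annealing, equal failure probability & friction, schedule & $N^2$ & $N^3$\\
Relaxation at fixed temperature & friction & $N^4$ & $N^5$\\
\bottomrule
\end{tabular}
\caption{Proved bounds on physical time. In each row the Hessian is bounded by
$N^4$. All exponents are stated up to an arbitrarily small loss.}
\label{tab:summary}
\end{table}

Several of our tools are borrowed. Free-energy bounds under cooling appear in
\cite{FT21,JM22}. Hairer and Mattingly \cite{HM09} use correctors to exhibit slow
dissipation in fast oscillators. The screw momentum of a memoryless Langevin
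particle on a helical landscape is studied in \cite{BN26}. The lower bound over all
schedules follows the freezing argument behind Catoni's optimal exponent
\cite{Cat92}. The relaxation estimate combines a functional of Villani--H\'erau type
\cite{Vil09,Her07} with a cross term of Dolbeault--Mouhot--Schmeiser type
\cite{DMS15}, in which our corrected momentum replaces the velocity.

\paragraph{Organization of the paper.}
The objectives are constructed in Section~\ref{sec:model}. Annealing is treated in
Section~\ref{sec:anneal} and fixed temperature in Section~\ref{sec:relax}.
Section~\ref{sec:conclusion} records what remains open.

\section{Model Setup and Assumptions}\label{sec:model}

Fix $\lambda,\gamma>0$. At temperature $\eps$, both generators have the form
\[
 \cL_\eps=\cT+\bar\gamma\,(\eps\nabla_\zeta-\zeta)\cdot\nabla_\zeta .
\]
For \eqref{eq:third} we have $(\zeta,\bar\gamma)=(z,\gamma)$ and
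\[
 \cT=v\cdot\nabla_x+(\lambda z-\nabla U)\cdot\nabla_v-\lambda v\cdot\nabla_z,
 \qquad H=U+\tfrac12|v|^2+\tfrac12|z|^2 .
\]
For \eqref{eq:uld} we have $(\zeta,\bar\gamma)=(v,\Gamma)$, and the terms involving
$z$ are deleted. In both cases $\cT$ is divergence free and $\cT H=0$, so
$\pi_\eps\propto e^{-H/\eps}$ is invariant for $\cL_\eps$. We write $S_t$ for the
full state, $\rho_t$ for its density, and $P_{r,t}$ for the transition operators.

\emph{All potentials in this paper are smooth, grow at least linearly, and have
bounded derivatives of every order at least two.} The noise is additive, so the
stochastic flow and its inverse have bounded derivatives on bounded time intervals.
Hence $P_{r,t}$ preserves smooth functions with bounded, or polynomially bounded,
derivatives, and a density in $C_c^\infty$ evolves into Schwartz functions; compare
the proof of \cite[Lemma~3.2]{WZ26b}. This justifies the differentiations and
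integrations by parts below.

Our objectives depend on a large parameter $N$ and have the form
\[
 U_N(x_0,x)=U_0(x_0)+U_1(x),\qquad (x_0,x)\in\R\times\R^3.
\]
The two blocks evolve independently under either dynamics, and $H$, $\pi_\eps$,
$S_t$ refer to the block under discussion. Put $\Lambda:=\log N$. Positive constants
$c,C$ do not depend on $N$, on $\Gamma$, or on the schedule chosen by ULD. The notation
$A\lesssim B$ means that $A\le\Lambda^CB$ for all large $N$.

\begin{assumption}[Double well]\label{ass:well}
The function $U_0$ does not depend on $N$, has minimum zero, and satisfies
$x_0U_0'(x_0)\ge cx_0^2-C$. It has exactly three critical points, all nondegenerate:
a global minimizer, a local maximizer $x_{\rm s}$, and a local minimizer
$x_{\rm loc}$ with $\Delta:=U_0(x_{\rm loc})>0$. We set $D:=U_0(x_{\rm s})-\Delta$.
\end{assumption}

The tilted double well of \cite[Section~5.1]{WZ26b} is an example. We quote two facts
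about $U_0$. First, the logarithmic Sobolev and Poincar\'e constants of $\pi_\eps$ are
at most $e^{(D+o(1))/\eps}$ as $\eps\to0$; see \cite{MS14} and
\cite[Proposition~3.1]{HTW24}. Second, consider \eqref{eq:third} with
\begin{equation}\label{eq:log}
 \eps_t=\frac{E}{\log(t+e)},\qquad E>D,\qquad \vartheta=\frac DE,
\end{equation}
and an initial density of finite second moment and finite Fisher information. By
\cite[Theorem~3.4]{WZ26b}, for each $y>0$,
\begin{equation}\label{eq:wz}
 \PP(U_0(X_t)>y)\le t^{-\min\{y/E,\,(1-\vartheta)/2\}+o(1)}
 \qquad\text{as }t\to\infty.
\end{equation}

We now build the valley. Let $M\ge N$ and $\ell\ge N^2$ be fixed powers of $N$, and
put $q:=MN$. Write $x=(x_1,w)\in\R\times\mathbb C$, with the Euclidean inner product
of $\R^3$. Fix a real $\psi\in C_c^\infty(\mathbb C)$ with $\psi(u)=\arg u$ for
$|u-1|\le1/2$. The transverse and longitudinal coordinates are
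\begin{equation}\label{eq:coords}
 u:=Nwe^{-iqx_1}=ae^{i\varphi},\qquad s:=Mx_1+\frac{\psi(u)}N,\qquad
 \sigma:=\frac s\ell,
\end{equation}
where $a\ge0$ and $\varphi\in(-\pi,\pi]$. Fix a smooth non-decreasing $\chi$ equal to
$0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define
\begin{equation}\label{eq:valley}
\begin{gathered}
 U_1:=W(u)+\Phi(\sigma)+R(x_1),\qquad \Phi(\sigma):=\sqrt{1+\sigma^2}-1,\\
 W(u):=\Lambda^3\Big[M^2\big(\sqrt{1+a^2}-\sqrt2\big)^2+2-\chi(a)(1+\cos\varphi)\Big].
\end{gathered}
\end{equation}
In Section~\ref{sec:anneal}, $R$ is smooth, vanishes on $[-\ell,\ell]$, and satisfies
$0\le R''\le1$, with $R''=1$ for $|x_1|\ge\ell+1$. It serves only to make $U_N$
dissipative. In Section~\ref{sec:relax} we take $R=0$.

The floor $\{W=0\}$ of the valley is the helix
$\mathbf c(s):=(s/M,\,N^{-1}e^{iNs})$. We call
$\{|a-1|\le1/M,\ |\varphi|\le1/4\}$ the \emph{tube}. Set
\[
 \mathbf e:=(1,0),\qquad \mathbf n:=(0,e^{iNs}),\qquad
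 \mathbf t:=(0,ie^{iNs}),\qquad \xi:=(1/M,\,iNw).
\]
The field $\xi$ generates a screw motion that fixes $u$ and shifts $s$ at unit speed.
In particular $\xi\cdot\nabla s=1$, and $\nabla\xi$ is antisymmetric with norm $N$.

\begin{lemma}[Geometry of the valley]\label{lem:geometry}
The map $x\mapsto(s,u)$ is a diffeomorphism with constant Jacobian $MN^2$. For large
$N$ we have $|\nabla s|\le CM$ and $\|\nabla^2U_1\|_{\rm op}\le C\Lambda^3q^2$
everywhere, and $W\ge c\Lambda^3$ outside the tube. In the tube,
\begin{equation}\label{eq:tube}
 \nabla s=\frac{\mathbf t}a,\qquad \xi=\frac{\mathbf e}M+a\mathbf t,\qquad
 x-\mathbf c(s)=-\frac\varphi q\,\mathbf e+\frac{a-1}N\,\mathbf n .
\end{equation}
Thus, in the tube, $\nabla s$, $\xi$, and $\mathbf c'(s)$ lie within $C/M$ of
$\mathbf t$, and $|x-\mathbf c(s)|\le C/q$.
\end{lemma}

\begin{proof}
The maps $(x_1,w)\mapsto(x_1,u)\mapsto(s,u)$ are diffeomorphisms with Jacobians $N^2$
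and $M$. The first term in the bracket defining $W$ depends only on $a=N|w|$, and its
Hessian is at most $CM^2N^2$. The remaining terms, and $\psi(u)$, have $j$-th
derivatives in $x$ bounded by $C_jq^j$. This gives the derivative bounds. The lower
bound on $W$ follows from $(\sqrt{1+a^2}-\sqrt2)^2\ge c(a-1)^2$ and $\chi=1$ near
$a=1$. Near the tube, $Ns=qx_1+\varphi$. Hence $w=N^{-1}ae^{iNs}$ and $Ns$ is a branch
of $\arg w$, which gives \eqref{eq:tube}.
\end{proof}

\begin{assumption}[Schedules and initial law]\label{ass:initial}
Fix any $\bar\eps\ge E$. A schedule is \emph{admissible} if it is positive, $C^1$,
non-increasing, and bounded by $\bar\eps$. The two blocks start independently.
\begin{itemize}
\item The double-well block has an initial law $\nu_0$ that does not depend on $N$.
It has finite second moment, finite Fisher information, and density at least
$ce^{-C|S|}$.
\item The valley block starts at $(\mathbf c(3\ell),0,0)+q^{-2}Y$, where $Y$ has a
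fixed density in $C_c^\infty(\R^9)$.
\end{itemize}
ULD starts from the position--velocity marginal of this law.
\end{assumption}

For instance, $\nu_0$ may be a product of narrow logistic densities centered at
$(x_{\rm loc},0,0)$.

\begin{remark}[Relation to the usual assumptions]
With the function $R$ of Section~\ref{sec:anneal}, each $U_N$ satisfies the conditions
on the potential in \cite[Assumption~2.1]{WZ26b}. The valley adds no energy barrier.
From any point, follow $\pm\xi$ to $s=0$, then move $a$ to $1$ and $\varphi$ to $0$ at
fixed $s$. The function $U_1$ does not increase along this path. Hence $U_N$ has
critical depth $D$ for every $N$.
\end{remark}

\section{Continuous-Time Annealing}\label{sec:anneal}

\subsection{Corrected momentum and dissipation}

The first lemma is the source of the speed-up. For the third-order dynamics in the
valley, define the phase-space functions
\begin{equation}\label{eq:h}
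\begin{gathered}
 \dot s:=v\cdot\nabla s,\qquad J:=v\cdot\xi,\qquad
 \omega:=N^{-1}\mathbf n\cdot(z+\lambda x),\\
 h:=J^3-3\lambda J\omega,\qquad
 G_*:=3\lambda\big[(J^2-\lambda\omega)\xi-J\dot s\,\mathbf t\big].
\end{gathered}
\end{equation}
The screw symmetry and the antisymmetry of $\nabla\xi$ give, wherever $R'=0$,
\begin{equation}\label{eq:TJ}
 \cT J=\lambda z\cdot\xi-\ell^{-1}\Phi'(\sigma).
\end{equation}
The coefficient of $z$ here has order one. Passing from $J$ to $h$ reduces it to order
$1/N$.

\begin{lemma}[Corrected screw momentum]\label{lem:momentum}
On the part of the tube where $R'=0$,
\begin{equation}\label{eq:Th}
 \cT h=-3\ell^{-1}(J^2-\lambda\omega)\Phi'(\sigma)+z\cdot G_*,\qquad \dv_zG_*=0,
\end{equation}
and $|\omega|+|G_*|+|\nabla_zh|\le CN^{-1}(1+|v|+|z|)^2$.
\end{lemma}

\begin{proof}
We have $\cT(z+\lambda x)=0$ and $\cT\mathbf n=N\dot s\,\mathbf t$. In the tube
$x\cdot\mathbf t=0$, so $\cT\omega=\dot s\,z\cdot\mathbf t$. Therefore
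\[
 \cT h=3(J^2-\lambda\omega)\,\cT J-3\lambda J\dot s\,z\cdot\mathbf t,
\]
and \eqref{eq:TJ} gives the first identity. Next,
$\dv_zG_*=-3\lambda^2N^{-1}\mathbf n\cdot\xi$, which vanishes by \eqref{eq:tube}. The
bounds follow from $|\omega|\le(|z|+C)/N$, from
$|J\xi-\dot s\,\mathbf t|\le C|v|/M$, and from $\nabla_zh=-3\lambda J\mathbf n/N$.
\end{proof}

The next lemma holds for both dynamics. It keeps the process in the tube and bounds
the total dissipation. On $\{\rho_t>0\}$ put
$j_t:=\zeta+\eps_t\nabla_\zeta\log\rho_t$, so that
\begin{equation}\label{eq:fp}
 \partial_t\rho_t=-\cT\rho_t+\bar\gamma\dv_\zeta(j_t\rho_t).
\end{equation}

\begin{lemma}[Energy tails and total dissipation]\label{lem:budget}
For the valley block, either dynamics, and any admissible schedule,
\begin{equation}\label{eq:budget}
 \sup_{t\ge0}\PP(H(S_t)>y)\le N^Ce^{-y/(2\bar\eps)}\quad(y\ge3),\qquad
 \bar\gamma\int_0^\infty\E|j_t(S_t)|^2\dd t\le C\Lambda .
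\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\rho_r$ be any multiple of $e^{-H/\eps_r}$ that is $C^1$ in $r$. It is
invariant for $\cL_{\eps_r}$, so the backward equation gives, for $f\in C_c^\infty$,
\begin{equation}\label{eq:duality}
 \frac{\dd}{\dd r}\int(P_{r,t}f)\,\bar\rho_r=\int(P_{r,t}f)\,\partial_r\bar\rho_r .
\end{equation}
The initial density is supported in $\{H\le3\}$ and is at most $Ae^{-H/\bar\eps}$ with
$A=N^C$. Take
\[
 \bar\rho_r:=A\exp\big(-y/\bar\eps+(y-H)/\eps_r\big).
\]
Then $\rho_0\le\bar\rho_0$. Moreover, $\partial_r\bar\rho_r$ is nonnegative on
$\{H\le y\}$ and nonpositive elsewhere. For $0\le f\le1$, integration of
\eqref{eq:duality} therefore yields
\[
 \E f(S_t)\le\int f\bar\rho_t+\int_{\{H>y\}}(\bar\rho_0-\bar\rho_t).
\]
Letting $f\uparrow\mathbf 1_{\{H>y\}}$ gives
\[
 \PP(H(S_t)>y)\le\int_{\{H>y\}}\bar\rho_0\le Ae^{-y/(2\bar\eps)}\int e^{-H/(2\bar\eps)}.
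\]
In the coordinates $(s,u)$ the last integral is seen to be at most $C\ell$. This proves
the tail bound, and with it $\E H(S_t)\le C\Lambda$.

Nonnegativity of the entropy relative to $\pi_{2\bar\eps}$ now gives
$\int\rho_t\log\rho_t\ge-C\Lambda$. By \eqref{eq:fp},
\[
 \frac{\dd}{\dd t}\int(H+\eps_t\log\rho_t)\rho_t
 =-\bar\gamma\,\E|j_t(S_t)|^2+\eps_t'\int\rho_t\log\rho_t .
\]
To justify the integrated form, replace $\log\rho_t$ by $\log(\rho_t+\alpha)$ and let
$\alpha\downarrow0$. The integral on the left starts below $C\Lambda$ and stays above
$-C\Lambda$. The last term is at most $C\Lambda|\eps_t'|$, and
$\int|\eps_t'|\dd t\le\bar\eps$. This proves the second bound.
\end{proof}

Let $\cG:=\{H\le\Lambda^2\}$. For large $N$, on $\cG$ the position lies in the tube and
$|\sigma|+|v|+|z|\lesssim1$. It follows that $|x_1|<\ell$ there, so $R$ plays no role.
Call a smooth function \emph{moderate} if it and its first two derivatives are bounded
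by $N^C(1+H)^C$. By \eqref{eq:budget}, the contribution of $\cG^c$ to the expectation
of a moderate function is smaller than every power of $1/N$, uniformly in time.

\begin{lemma}[Test functions]\label{lem:test}
Consider the third-order dynamics in the valley. Let $\phi,g$ be moderate functions and
$G$ a moderate vector field, with $\cT\phi=g+z\cdot G$ on $\cG$. Then, for
$0\le t_1\le t_2\le q$,
\[
 \Big|\E\phi(S_{t_2})-\E\phi(S_{t_1})
   -\int_{t_1}^{t_2}\E\big[(g+\eps_t\dv_zG)(S_t)\big]\dd t\Big|
 \lesssim\sqrt{t_2-t_1}\,\sup_{\cG}\big(|G|+|\nabla_z\phi|\big)+\frac1N .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fp}, $\frac{\dd}{\dd t}\E\phi=\E[\cT\phi-\gamma j_t\cdot\nabla_z\phi]$.
Integration by parts gives $\E[z\cdot G]=\E[j_t\cdot G+\eps_t\dv_zG]$. Up to the
contribution of $\cG^c$, the quantity to be bounded is therefore
$\int_{t_1}^{t_2}\E[j_t\cdot(G-\gamma\nabla_z\phi)]\dd t$. Apply the Cauchy--Schwarz
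inequality and \eqref{eq:budget}.
\end{proof}

The last lemma concerns ULD in the double well. Put $\cE:=U_0(x_0)-\Delta+v^2/2$. For
$0<y\le D$, let $\cW_y$ be the component of $\{\cE<y\}$ that contains
$(x_{\rm loc},0)$. Note that $U_0\ge\Delta$ on $\cW_D$.

\begin{lemma}[Trapping at small friction]\label{lem:trap}
Fix a small $\alpha>0$ and put $D':=D-\alpha$. Let the schedule be admissible. Let
$\beta:[0,T]\to[1,1/\Gamma]$ be continuous, piecewise $C^1$, and non-decreasing, with
$\beta_t\eps_t\le1-2\alpha$ for $t\ge t_1$. Started from a point of $\cW_{D'}$ with
energy $\cE_0$, ULD leaves $\cW_{D'}$ by time $T$ with probability at most
\[
 C_\alpha\Big(e^{-\beta_0(D'-\cE_0)}+\Gamma(1+t_1)\beta_T^2
       +\Gamma\int_0^Te^{-\beta_tD'}\dd t\Big).
\]
\end{lemma}

\begin{proof}
Translate so that $x_{\rm loc}=0$, and set
$\Theta_t:=\exp\{\beta_t(\cE+\alpha\Gamma x_0v-D')\}$. We work on the compact closure
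of $\cW_{D'}$. There $v^2+x_0U_0'\ge c\cE$. Since $\Gamma\beta_t\le1$, the function
$\Theta_t$ is comparable to $e^{\beta_t(\cE-D')}$, and
$\partial_t\Theta_t\le C\Gamma\beta_t'$. Direct computation gives
\[
 \frac{\cL_{\eps_t}\Theta_t}{\Theta_t}
 =\Gamma\beta_t\big[\eps_t-(1-\alpha)v^2-\alpha x_0U_0'-\alpha\Gamma x_0v
     +\beta_t\eps_t(v+\alpha\Gamma x_0)^2\big].
\]
Hence $\cL_{\eps_t}\Theta_t\le C\Gamma\beta_T^2$ at all times. For $t\ge t_1$ the
displayed ratio is at most $\Gamma(C-c\beta_t\cE)$. This is negative unless
$\beta_t\cE\le C/c$, so $\cL_{\eps_t}\Theta_t\le C\Gamma e^{-\beta_tD'}$. Finally,
$\Theta_t\ge c$ on $\partial\cW_{D'}$. Dynkin's formula at the exit time, truncated at
$T$, gives the claim.
\end{proof}

\subsection{Annealing estimate}

\begin{theorem}[Separation for annealing]\label{thm:anneal}
Let Assumptions~\ref{ass:well} and~\ref{ass:initial} hold. Fix $b>2$ and
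$0<\delta<\min\{\Delta,1\}$, and take $M=N^{b-1}$ and $\ell=N^2$. Then
$\|\nabla^2U_N\|_{\rm op}\lesssim N^{2b}$, and the following hold as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Let $2<p<b$, $T=N^p$, and $\kappa:=p^{-1}\min\{1,(p-2)/2,b-p\}$. The third-order
dynamics with schedule \eqref{eq:log} satisfies
\[
 \frac2T\int_{T/2}^T\PP(U_N(X_t)>\delta)\,\dd t
 \le T^{-\min\{\delta/E,\,(1-\vartheta)/2,\,\kappa\}+o(1)} .
\]
\item Let $0<p<4/(2-\vartheta)$. ULD with schedule \eqref{eq:log} satisfies
\[
 \inf_{\Gamma>0}\ \inf_{t\le N^p}\PP(U_N(X_t)>\delta)\ge\nu_0(\cW_D)-o(1).
\]
\item Let $2<p<4$. Uniformly over admissible schedules, ULD satisfies
\[
 \inf_{\Gamma>0}\ \inf_{t\le N^p}\PP(U_N(X_t)>\delta)\ge N^{-(2p-4)\Delta/D-o(1)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
Part (i) bounds the failure probability of a run stopped at an independent uniform time
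in $[T/2,T]$. Parts (ii) and (iii) hold at every time, so they also cover that stopping
rule. The friction of ULD, and in (iii) its schedule, may depend on $N$ and on the
horizon. The parameters $\lambda,\gamma$ are not tuned at all.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
The Hessian bound is in Lemma~\ref{lem:geometry}, since $q=N^b$. We begin with (i), in
the valley block. Write
\[
 \overline f:=\frac2T\int_{T/2}^T\E f(t,S_t)\,\dd t,
\]
and write $A\approx B$ if $|A-B|\lesssim T^{-\kappa}$. Each of $1/N$, $N/\sqrt T$,
$\ell/T$, $T/q$, and $\sqrt T/M$ is at most $T^{-\kappa}$.

\emph{Thermalization of the momentum.}
Let $k=k(\sigma)$ be smooth, with $k$ and each of its derivatives $\lesssim1$ in absolute
value. For $n\in\{1,3\}$ take $\phi=(z\cdot\xi)kJ^n$. Then
\[
 \cT\phi=-\lambda kJ^{n+1}+z\cdot G,\qquad
 G:=kJ^n(\nabla\xi)v+\cT(kJ^n)\,\xi,\qquad
 \dv_zG=\lambda n|\xi|^2kJ^{n-1}.
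\]
On $\cG$ we have $|\phi|+|\nabla_z\phi|\lesssim1$, $|G|\lesssim N$, and
$|\xi|^2=1+O(1/M)$. Lemma~\ref{lem:test}, divided by $T/2$, gives
\begin{equation}\label{eq:thermal}
 \overline{kJ^2}\approx\overline{\eps k},\qquad
 \overline{kJ^4}\approx3\,\overline{\eps kJ^2}.
\end{equation}

\emph{Transport along the valley.}
Now take $\phi=k(\sigma)h$. By Lemma~\ref{lem:momentum}, on $\cG$,
\[
 \cT\phi=\ell^{-1}\big[k'\dot sh-3(J^2-\lambda\omega)k\Phi'\big]+z\cdot kG_*,
 \qquad |kG_*|+|\nabla_z\phi|\lesssim1/N,
\]
and $\dv_z(kG_*)=0$. The bracket differs from $k'J^4-3k\Phi'J^2$ by $\lesssim1/N$. We
multiply the estimate of Lemma~\ref{lem:test} by $2\ell/T$. Since
$\ell/(N\sqrt T)=N/\sqrt T$, we obtain
\begin{equation}\label{eq:virial}
 \overline{k'J^4}\approx3\,\overline{k\Phi'J^2}.
\end{equation}
Apply \eqref{eq:thermal} with $k\Phi'$ and $k'$ in place of $k$. Together with
\eqref{eq:virial}, this gives $\overline{\eps k\Phi'}\approx\overline{\eps k'J^2}$ and
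$\overline{k'J^2}\approx\overline{\eps k'}$. If $k'\ge0$ and $k\Phi'\ge0$, it follows that
\begin{equation}\label{eq:balance}
 \eps_T\,\overline{k\Phi'}\le\eps_{T/2}^2\,\overline{k'}+\Lambda^CT^{-\kappa}.
\end{equation}
Fix $y>0$ and $\alpha\in(0,1)$, and choose
\[
 \beta:=\frac{(1-\alpha)\eps_T}{\eps_{T/2}^2},\qquad
 k(\sigma):=\frac{\tanh(\beta\sigma)}{1+e^{-\beta(\Phi(\sigma)-y)}} .
\]
Then $k\Phi'\ge0$. Since $\Phi(\sigma)\le|\sigma|$ and
$\tanh'(\beta\sigma)\le4e^{-2\beta|\sigma|}$, we also have
$0\le k'\le\beta k\Phi'+4\beta e^{-\beta y}$. Inserting this into \eqref{eq:balance}
gives $\overline{k\Phi'}\lesssim e^{-\beta y}+T^{-\kappa}$. Now $k\Phi'\ge c$ on
$\{\Phi>y\}$, and $\beta=(1-\alpha+o(1))E^{-1}\log T$. As $\alpha$ is arbitrary,
\begin{equation}\label{eq:longtail}
 \overline{\mathbf 1_{\{\Phi(\sigma)>y\}}}\le T^{-\min\{y/E,\kappa\}+o(1)} .
\end{equation}

\emph{Transverse energy.}
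Take $\phi=W+\frac12(|v|^2-J^2)-\lambda z\cdot(x-\mathbf c(s))$. From
$\cT(U_1+\frac12|v|^2)=\lambda z\cdot v$ and \eqref{eq:TJ} we find, on $\cG$,
\[
 \cT\phi=\Big[\ell^{-1}(J-\dot s)\Phi'+\lambda^2v\cdot(x-\mathbf c(s))\Big]
        +z\cdot\lambda\big(\dot s\,\mathbf c'(s)-J\xi\big).
\]
By Lemma~\ref{lem:geometry}, the bracket and $\nabla_z\phi$ are $\lesssim1/q$ in size. The
vector multiplying $z$ is $\lesssim1/M$ in size and does not depend on $z$. Also
$|\phi(S_0)|\le1/N$. Lemma~\ref{lem:test} gives, for $t\le T$,
\[
 \E\phi(S_t)\lesssim T/q+\sqrt T/M+1/N\lesssim T^{-\kappa}.
\]
On $\cG$ we have $J^2\le(1+C/M)|v|^2$, and hence $W\le\phi+\Lambda^C/M$. Thus
$\overline W\lesssim T^{-\kappa}$. By Markov's inequality, \eqref{eq:longtail} remains true
with $U_1$ in place of $\Phi(\sigma)$.

\emph{Combining the blocks.}
For a fixed integer $n$, the event $\{U_0+U_1>\delta\}$ is contained in
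\[
 \bigcup_{i=0}^n\big\{U_0>(i-1)\delta/n,\ \ U_1>(n-i-1)\delta/n\big\}.
\]
The blocks are independent, and \eqref{eq:wz} holds at each $t\in[T/2,T]$. We use the trivial
bound for nonpositive thresholds. Each event in the union then has time-averaged probability
at most $T^{-\min\{(1-2/n)\delta/E,\,(1-\vartheta)/2,\,\kappa\}+o(1)}$. Since $n$ is
arbitrary, (i) follows.

\emph{ULD at large friction.}
Fix a smooth $k:\R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[5/2,\infty)$. Then
$k(\sigma)=0$ initially, while $k(\sigma)=1$ on $\{U_N\le\delta\}$. The field
$k'(\sigma)\nabla s$ does not depend on $v$, so
\[
 \frac{\dd}{\dd t}\E k(\sigma)=\ell^{-1}\E[k'\nabla s\cdot v]
 =\ell^{-1}\E[k'\nabla s\cdot j_t].
\]
Lemmas~\ref{lem:geometry} and~\ref{lem:budget} give $\E|\nabla s|^2\le C$. By the
Cauchy--Schwarz inequality and \eqref{eq:budget}, every admissible schedule satisfies
\begin{equation}\label{eq:slowvalley}
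 \PP(U_N(X_t)\le\delta)\le C\Big(\frac{\Lambda t}{\Gamma N^4}\Big)^{1/2}.
\end{equation}

\emph{ULD with the shared schedule.}
Since $p(2-\vartheta)<4$, we can choose $\theta$ with $p(1-\vartheta)<\theta<4-p$. If
$\Gamma\ge N^{-\theta}$, the right side of \eqref{eq:slowvalley} tends to zero uniformly for
$t\le N^p$. If $\Gamma<N^{-\theta}$, apply Lemma~\ref{lem:trap} with
\[
 T=N^p,\qquad t_1=N^{\theta/2},\qquad \beta_t=(1-2\alpha)/\eps_{\max\{t,t_1\}}.
\]
Here $c\Lambda\le\beta_t\le C\Lambda$. The first term of the bound tends to zero for each
starting point in $\cW_{D'}$, and the second is $\lesssim N^{-\theta/2}$. The third is at most
$CN^{-\theta+p(1-\vartheta')}$ with $\vartheta'=(1-2\alpha)D'/E$, which tends to zero if
$\alpha$ is small. So the double-well block stays in $\cW_{D'}$ with probability at least
$\nu_0(\cW_{D'})-o(1)$. There $U_0\ge\Delta>\delta$. Letting $\alpha\downarrow0$ proves (ii).

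\emph{ULD with an arbitrary schedule.}
Fix $t\le N^p$. If $\Gamma\ge\Lambda^2N^{p-4}$, then by \eqref{eq:slowvalley} the failure
probability tends to one. Assume that $\Gamma<\Lambda^2N^{p-4}$, and put
\[
 \beta:=\frac{(2p-4+\alpha)\Lambda}{D'},\qquad \eps_*:=\frac{1-2\alpha}\beta,\qquad
 t_*:=\min\big\{t,\ \inf\{r\ge0:\eps_r\le\eps_*\}\big\}.
\]
In the double-well block $H$ grows quadratically, so $\rho_0\ge ce^{-H/\bar\eps}$. Since
$H\ge0$, the function $e^{-H/\eps_r}$ is non-increasing in $r$. Hence \eqref{eq:duality} gives
$\rho_r\ge ce^{-H/\eps_r}$ for all $r$. Either $t_*=0$ or $\eps_{t_*}\ge\eps_*$, and in both
cases $\rho_{t_*}\ge ce^{-H/\eps_*}$ for large $N$. Therefore
\[
 \PP(S_{t_*}\in\cW_\alpha)\ge c_\alpha e^{-(\Delta+\alpha)/\eps_*}.
\]
If $t_*<t$, restart at $t_*$ and apply Lemma~\ref{lem:trap} with the constant $\beta$ and
$t_1=0$. All three terms tend to zero, uniformly over starting points in $\cW_\alpha$, because
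$\Gamma\beta^2\lesssim N^{p-4}$ and $\Gamma N^pe^{-\beta D'}\le\Lambda^2N^{-\alpha}$. Thus
\[
 \PP(U_N(X_t)>\delta)\ge\tfrac12c_\alpha
 N^{-(\Delta+\alpha)(2p-4+\alpha)/((1-2\alpha)(D-\alpha))}.
\]
Since $\alpha$ is arbitrary, (iii) follows.
\end{proof}

We now choose the parameters so as to make both separations as large as the theorem allows.

\begin{corollary}[Speed-up exponents]\label{cor:anneal}
For each $\alpha\in(0,1/2)$ there are $U_0$, $\nu_0$, $E$, $\delta$, $b$, horizons
$T_N\to\infty$, and levels $\eta_N\to0$ with the following properties for all large $N$. The
Hessian of $U_N$ is bounded by $T_N^{2+\alpha}$, and:
\begin{enumerate}[label=(\roman*)]
\item third-order annealing with schedule \eqref{eq:log}, stopped at a uniform time in
$[T_N/2,T_N]$, has $U_N>\delta$ with probability at most $\eta_N$;
\item ULD with that schedule and any friction has $U_N>\delta$ with probability at least
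$1-\alpha$ at each time $t\le T_N^{2-\alpha}$;
\item ULD with any admissible schedule and any friction has $U_N>\delta$ with probability
greater than $\eta_N$ at each time $t\le T_N^{3/2-\alpha}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $p>2$ close to $2$ and $\vartheta<1$ close to $1$, so that
$(2-\alpha)p<4/(2-\vartheta)$ and $p_1:=(3/2-\alpha)p<2+\vartheta$. Take
$p<b<p(1+\alpha/2)$. Tilt a symmetric double well so slightly that $\Delta<1$ and
$\Delta/D\le\min\{(1-\vartheta)/2,\kappa\}$, and put $E=D/\vartheta$. Since
$2p_1-4<2\vartheta$, there is $\delta<\Delta$ with $(2p_1-4)\Delta/D<2\delta/E$. Choose $\nu_0$
with $\nu_0(\cW_D)>1-\alpha$. Theorem~\ref{thm:anneal} then gives the claims with $T_N=N^p$ and
$\eta_N=N^{-2\delta/E}$.
\end{proof}

\section{Relaxation at Fixed Temperature}\label{sec:relax}

\subsection{Relaxation times and separation result}

In this section $\eps$ is constant, $P_t$ is the semigroup, and $\|\cdot\|$ and
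$\langle\cdot,\cdot\rangle$ refer to $L^2(\pi_\eps)$. Following \cite{EL24}, the relaxation time
is
\[
 \inf\big\{t\ge0:\ \|P_tf\|\le e^{-1}\|f\|\text{ for all }f\in L^2(\pi_\eps)
 \text{ with }\pi_\eps(f)=0\big\}.
\]
We denote it by $\trel$ for \eqref{eq:third} and by $\tu(\Gamma)$ for \eqref{eq:uld}.

\begin{theorem}[Separation of relaxation times]\label{thm:relax}
Let Assumption~\ref{ass:well} hold. Take $M=N$, $\ell=N^3$, $R=0$, and $\eps=D/(4\log N)$. Then
$\|\nabla^2U_N\|_{\rm op}\lesssim N^4$ and, for any fixed $\lambda,\gamma>0$,
\[
 \trel\le N^{4+o(1)},\qquad \inf_{\Gamma>0}\tu(\Gamma)\ge N^{5-o(1)} .
\]
\end{theorem}

The next result shows that, for fixed $\lambda,\gamma$, the growth of the Hessian cannot be
avoided.

\begin{proposition}[Limit on the speed-up]\label{prop:ceiling}
Let $\|\nabla^2U\|_{\rm op}\le K$ on $\R^d$, and suppose that $\pi_\eps$ satisfies a Poincar\'e
inequality. Then, for all $\lambda,\gamma>0$,
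\[
 \tu(\sqrt K)\le C\sqrt K\,
 \min\Big\{\frac{K+\gamma^2}{\lambda^2\gamma}\,\trel,\ \ \trel^2\Big\},
\]
where $C$ is a universal constant.
\end{proposition}

Both proofs are given in Section~\ref{sec:proofs}.

\subsection{Slow functions and coercivity}

The first lemma supplies the lower bounds. It applies to both dynamics.

\begin{lemma}[Slow functions]\label{lem:slow}
Let $\phi\neq0$ be smooth with polynomially bounded derivatives and $\pi_\eps(\phi)=0$. Suppose
that $\cT\phi=\zeta\cdot G$ with $G$ independent of $\zeta$. Then the relaxation time is at least
\[
 \frac{\bar\gamma\,\|\phi\|^2}{2\eps\,\|G+\bar\gamma\nabla_\zeta\phi\|^2}.
\]
\end{lemma}

\begin{proof}
Put $f_t=P_t\phi$. Gaussian integration by parts and the energy identity give
\[
 \frac{\dd}{\dd t}\langle f_t,\phi\rangle
 =-\eps\langle\nabla_\zeta f_t,G+\bar\gamma\nabla_\zeta\phi\rangle,\qquad
 2\bar\gamma\eps\int_0^\infty\|\nabla_\zeta f_t\|^2\dd t\le\|\phi\|^2 .
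\]
If $\|f_t\|\le e^{-1}\|\phi\|$, then
$(1-e^{-1})\|\phi\|\le(\eps t/(2\bar\gamma))^{1/2}\|G+\bar\gamma\nabla_\zeta\phi\|$.
\end{proof}

For the upper bound we need a three-block functional with good dependence on the Hessian. The
explicit constants in \cite[Remark~3.5]{WZ26b} grow like $K^8$, which is too fast for our
purpose. We therefore work on the time scale $K^{-1/2}$. From now on $f$ is smooth and bounded,
with bounded derivatives and $\pi_\eps(f)=0$. Such functions are dense among centered functions.
We put $f_t=P_tf$.

\begin{lemma}[Rescaled gradient functional]\label{lem:gradient}
Consider \eqref{eq:third} with $\|\nabla^2U\|_{\rm op}\le K$, where $K\ge1$, and put
\[
 \cD(t):=\|\nabla_zf_t\|^2+K^{-1}\|\nabla_vf_t\|^2+K^{-2}\|\nabla_xf_t\|^2 .
\]
There is a non-increasing function $\cV$ with $\cV(0)=\|f\|^2$ such that, for $t>1$,
\[
 \|f_t\|^2\le\cV\le\|f_t\|^2+C\eps\cD,\qquad \cV'\le-c\eps\cD .
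\]
The constants depend only on $\lambda$ and $\gamma$.
\end{lemma}

\begin{proof}
Let $\tau=c_0\min\{t,K^{-1/2}\}$ with $c_0\le1$, and set
$Y=(\lambda\tau^2\nabla_xf_t,\ \lambda\tau\nabla_vf_t,\ \nabla_zf_t)$. Differentiating
$\partial_tf_t=\cL_\eps f_t$ gives
\[
 \tau(\partial_t-\cL_\eps)Y=\mathsf SY
 +\big(2\tau'Y_1-\tau^2\nabla^2U\,Y_2,\ \ \tau'Y_2-\lambda^2\tau^2Y_3,\ \ -\gamma\tau Y_3\big),
\]
where $\mathsf S(Y_1,Y_2,Y_3):=(0,Y_1,Y_2)$. The last vector has norm at most $Cc_0|Y|$. With
$\mathsf k=(1,3,3)^\top$, the matrix $\mathsf A:=\mathsf S-\mathsf ke_3^\top$ has $-1$ as its only
eigenvalue. Hence $\mathsf Q\mathsf A+\mathsf A^\top\mathsf Q=-3I$ has a positive definite solution
$\mathsf Q$, and
\[
 2Y\cdot\mathsf Q\mathsf SY\le-2|Y|^2+A_1|Y_3|^2,\qquad A_1:=|\mathsf Q\mathsf k|^2 .
\]
Also $\langle Y,\mathsf Q\cL_\eps Y\rangle\le0$. For small $c_0$ it follows that
\[
 \frac{\dd}{\dd t}\big(\tau\langle Y,\mathsf QY\rangle\big)\le-\|Y\|^2+A_1\|\nabla_zf_t\|^2 .
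\]
Since $\frac{\dd}{\dd t}\|f_t\|^2=-2\gamma\eps\|\nabla_zf_t\|^2$, we may take
$\cV:=\|f_t\|^2+(2\gamma\eps/A_1)\,\tau\langle Y,\mathsf QY\rangle$. For $t>1$, $\|Y\|^2$ is
comparable to $\cD$.
\end{proof}

We return to the valley, with the parameters of Theorem~\ref{thm:relax}. By
Lemma~\ref{lem:geometry}, the variables $s,u,v,z$ are independent under $\pi_\eps$. The laws of $s$
and $u$ are
\[
 \mu_\parallel\propto e^{-\Psi(s)}\dd s,\quad \Psi(s):=\Phi(s/\ell)/\eps,\qquad
 \mu_\perp\propto e^{-W(u)/\eps}\dd u .
\]
The normalizing constant of $\mu_\perp$ is at least $N^{-C}$. The function $W$ grows quadratically
and exceeds $c\Lambda^3$ outside the tube. Hence, for every fixed $n$ and all large $N$,
\begin{equation}\label{eq:outside}
 \int_{\text{outside the tube}}(1+|u|)^n\,\dd\mu_\perp\le N^{-n}.
\end{equation}
Let $\Pi$ denote conditional expectation given $s$.

\begin{lemma}[Transverse Poincar\'e inequality]\label{lem:transverse}
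For large $N$,
\[
 \|f-\Pi f\|^2\le C\big(q^{-2}\|\nabla_xf\|^2+\|\nabla_vf\|^2+\|\nabla_zf\|^2\big)+N^{-1}\|f\|^2 .
\]
\end{lemma}

\begin{proof}
We first show that functions $k$ on $(0,\infty)\times(-\pi,\pi)$, not necessarily periodic in
$\varphi$, satisfy
\begin{equation}\label{eq:perp}
 \operatorname{Var}_{\mu_\perp}(k)\le C\int\big(M^{-2}|\partial_ak|^2+|\partial_\varphi k|^2\big)\dd\mu_\perp .
\end{equation}
In these coordinates the density is proportional to $\varrho:=ae^{-W/\eps}$, and on $\{a\ge2/3\}$ it
is a product. The angular factor is unimodal on a bounded interval, so its Poincar\'e constant is at
most $C$. The radial factor satisfies $-\partial_a^2\log\varrho\ge M^2$, because the second derivative
$2-2\sqrt2(1+a^2)^{-3/2}$ of $(\sqrt{1+a^2}-\sqrt2)^2$ exceeds $1/3$ there. Tensorization bounds
$\int_{\{a\ge2/3\}}(k-\bar k)^2\dd\mu_\perp$ by the right side of \eqref{eq:perp}, where $\bar k$ is
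the mean over this set.

For $a\le3/4$ we have $\partial_a\log\varrho\ge1/a+M^2a\ge M$, since $\chi'\ge0$. If $k_1$ vanishes at
$a=3/4$, integration by parts on $(0,3/4)$ gives
$M\int k_1^2\varrho\,\dd a\le-2\int k_1\partial_ak_1\,\varrho\,\dd a$. Therefore
$\int k_1^2\varrho\,\dd a\le4M^{-2}\int|\partial_ak_1|^2\varrho\,\dd a$. We apply this to $k-\bar k$
multiplied by a fixed cutoff that equals $1$ for $a\le2/3$ and $0$ at $a=3/4$. This proves
\eqref{eq:perp}.

Now use the coordinates $(\tilde s,a,\varphi)$ defined by
\[
 x_1=\tilde s/M-\varphi/q,\qquad w=N^{-1}ae^{iN\tilde s}.
\]
In these coordinates $|\partial_af|\le|\nabla_xf|/N$ and $|\partial_\varphi f|\le|\nabla_xf|/q$. We
have $\tilde s=s$ in the tube and $|\tilde s-s|\le C/N$ everywhere. Since $|\Psi'|\le1/(\eps\ell)$, the
law $\pi_\eps$ is within a factor $2$ of the product law under which $\tilde s\sim\mu_\parallel$ is
independent of $(u,v,z)$. Let $F_0(\tilde s)$ be the conditional mean of $f$ under that product law. By
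\eqref{eq:perp} and the Gaussian Poincar\'e inequality, $\|f-F_0(\tilde s)\|^2$ is bounded by the
gradient terms in the statement. Independence under the two laws, together with \eqref{eq:outside},
gives
\[
 \|F_0(\tilde s)-F_0(s)\|^2\le CN^{-2}\int F_0^2\,\dd\mu_\parallel\le CN^{-2}\|f\|^2 .
\]
It remains to note that $\|f-\Pi f\|\le\|f-F_0(s)\|$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:relax} and Proposition~\ref{prop:ceiling}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
The semigroup is a tensor product, so its relaxation time is the larger of the relaxation times of the
two blocks.

\emph{Third-order dynamics in the double well.}
Here $K$ is a constant and the Poincar\'e constant is at most $e^{(D+o(1))/\eps}=N^{4+o(1)}$.
Lemma~\ref{lem:gradient} gives $\cV'\le-N^{-4-o(1)}\cV$ for $t>1$, as required.

\emph{Third-order dynamics in the valley.}
Take $K=C\Lambda^3N^4$. Write $F=\Pi f_t$ and $f^\perp=f_t-F$. Since $q=N^2$,
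Lemma~\ref{lem:transverse} gives
\begin{equation}\label{eq:fperp}
 \|f^\perp\|^2\lesssim N^4\cD+N^{-1}\|f_t\|^2 .
\end{equation}
To control $F$, define $g(s):=e^{\Psi(s)}\int_s^\infty Fe^{-\Psi}$. As $F$ is bounded and centered, $g$
is bounded and
\begin{equation}\label{eq:g}
 g'=\Psi'g-F,\qquad \int gk'\,\dd\mu_\parallel=\int Fk\,\dd\mu_\parallel
 \quad\text{for Lipschitz }k .
\end{equation}
The Poincar\'e constant of a log-concave law on $\R$ is at most $12$ times its variance \cite{Bob99}. For
$\mu_\parallel$ it is thus at most $C\ell^2$. Taking $k'=g$ in \eqref{eq:g} gives
$\|g\|\le C\ell\|F\|$, and then $\|g'\|\lesssim\|F\|$. Moreover,
$\frac{\dd}{\dd t}\langle f_t,k(s)\rangle=-\langle f_t,\dot s\,k'(s)\rangle$. Since $\Pi\dot s=0$, it
follows from \eqref{eq:g} that $\partial_tg=-\Pi(\dot sf^\perp)$.

Let $h$ and $G_*$ be as in \eqref{eq:h}, and put $r_*:=\cT h-z\cdot G_*+\eps\dv_zG_*$. The functions
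$\dot s$, $h$, $\nabla_zh$, $G_*$, and $r_*$ are bounded everywhere by $N^C(1+|u|+|v|+|z|)^C$. We use
Lemma~\ref{lem:momentum} in the tube and \eqref{eq:outside} outside it. Uniformly in $s$, this gives
\begin{equation}\label{eq:conditional}
 \Pi(\dot s^2+h^2+\dot s^2h^2)\le C,\qquad
 \Pi(|G_*|^2+|\nabla_zh|^2)\le CN^{-2},\qquad \Pi(r_*^2)\le C\ell^{-2}.
\end{equation}
Since $h$ is odd in $v$, we have $\Pi h=0$. Integrating first in $v$ and $z$, and using
$\xi\cdot\nabla s=1$, we obtain
\[
 a_*:=\Pi(\dot sh)=\Pi\big(3\eps^2|\xi|^2-3\lambda^2\eps N^{-1}\mathbf n\cdot x\big).
\]
Both $|\xi|^2=M^{-2}+a^2$ and $\mathbf n\cdot x=N^{-1}\operatorname{Re}(ue^{-i\psi(u)})$ depend on $u$
only. Hence $a_*$ is a constant, and $a_*\ge2\eps^2$ for large $N$.

Define the cross term $\cC(t):=\langle f_t,g(s)h\rangle$. By \eqref{eq:conditional},
$|\cC|\le CN^3\|f_t\|^2$. Its derivative is
\[
 \cC'=-\langle F+f^\perp,\cT(gh)\rangle-\gamma\eps\langle\nabla_zf_t,g\nabla_zh\rangle
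      +\langle f^\perp,h\,\partial_tg\rangle .
\]
By \eqref{eq:g}, $-\langle F,\cT(gh)\rangle=\langle F'\dot s,gh\rangle=a_*\|F\|^2$. In the term with
$f^\perp$ we insert the definition of $r_*$ and integrate by parts in $z$. The result is
\[
 \cC'=a_*\|F\|^2-\langle f^\perp,g'\dot sh+gr_*\rangle
 -\eps\langle\nabla_zf_t,g(G_*+\gamma\nabla_zh)\rangle+\langle f^\perp,h\,\partial_tg\rangle .
\]
By \eqref{eq:conditional}, the last three terms are, in absolute value,
\[
 \lesssim\|f^\perp\|\|F\|+\frac\ell N\|\nabla_zf_t\|\|F\|+\|f^\perp\|^2 .
\]
The factor $\ell/N=N^2$, in place of $\ell$, is the gain from Lemma~\ref{lem:momentum}. Young's
inequality, the identity $\|F\|^2=\|f_t\|^2-\|f^\perp\|^2$, and \eqref{eq:fperp} now give
\[
 \cC'\ge\tfrac12\eps^2\|f_t\|^2-\Lambda^CN^4\cD .
\]
Let $\theta_N:=\Lambda^{-C_1}N^{-4}$ with $C_1$ large. For $t>1$, the function $\cV-\theta_N\cC$ lies
between $\cV/2$ and $3\cV/2$, and
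\[
 (\cV-\theta_N\cC)'\le-\tfrac c2\eps\cD-\tfrac12\theta_N\eps^2\|f_t\|^2\le-c\,\theta_N\eps^2\cV .
\]
Therefore $\|f_t\|^2\le3e^{-c\theta_N\eps^2(t-1)}\|f\|^2$, and the relaxation time of this block is
$\lesssim N^4$.

\emph{Underdamped dynamics.}
In the valley, apply Lemma~\ref{lem:slow} with $\phi=s$ and $G=\nabla s$. We have
$\|s\|^2\ge c\eps\ell^2$, and $\|\nabla s\|\le C$ by \eqref{eq:tube} and \eqref{eq:outside}. Hence
$\tu(\Gamma)\ge c\Gamma N^6$.

In the double well, fix a small $\alpha>0$. Take a smooth $k$ equal to $1$ on $(-\infty,D-2\alpha]$ and to
$0$ on $[D-\alpha,\infty)$. Let $\phi$ be $k(\cE)\mathbf 1_{\cW_D}$ minus its mean. Then $\cT\phi=0$ and
\[
 \frac{\|\phi\|^2}{\|\nabla_v\phi\|^2}
 \ge c_\alpha\frac{\pi_\eps(\cW_\alpha)\,\pi_\eps(\cW_D^c)}{\pi_\eps(\cW_D\setminus\cW_{D-2\alpha})}
 \ge c_\alpha e^{(D-3\alpha)/\eps}.
\]
Since $\alpha$ is arbitrary, Lemma~\ref{lem:slow} gives $\tu(\Gamma)\ge\Gamma^{-1}N^{4-o(1)}$. The product
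of the two lower bounds is $N^{10-o(1)}$, whatever the value of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
Let $m>0$ be the spectral gap of $\mathcal A:=(\nabla U-\eps\nabla)\cdot\nabla$. The Cram\'er--Rao
inequality gives $\operatorname{Var}(x_1)\ge\eps/K$, so $m\le K$.

The bound $\tu(\sqrt K)\le C\sqrt K/m$ is standard; compare \cite{Vil09,CLW23}. To obtain it here, repeat
the proof of Lemma~\ref{lem:gradient} with $Y=(\tau\nabla_xf_t,\nabla_vf_t)$, $\mathsf k=(1,2)^\top$, and
friction $\sqrt K$. This gives $\cV'\le-c\sqrt K\eps\|Y\|^2$ with universal constants. For $t\ge K^{-1/2}$,
the Poincar\'e inequality gives $\cV\le C(K/m)\eps\|Y\|^2$, and the bound follows.

Since $C_c^\infty$ is a core for $\mathcal A$, there is a centered $g\in C_c^\infty+\R$ with $\|g\|=1$ and
$\|\mathcal Ag\|\le2m$. Then $\eps\|\nabla g\|^2\le2m$, and Bochner's identity gives
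$\eps^2\|\nabla^2g\|^2\le4m^2+2Km\le6Km$. For \eqref{eq:third}, the function
$\phi=g+z\cdot\nabla g/\lambda$ satisfies $\|\phi\|\ge1$ and $\cT\phi=z\cdot(\nabla^2g)v/\lambda$. By
Lemma~\ref{lem:slow},
\[
 \trel\ge\frac{\lambda^2\gamma}{2(\eps^2\|\nabla^2g\|^2+\gamma^2\eps\|\nabla g\|^2)}
 \ge\frac{\lambda^2\gamma}{12(K+\gamma^2)m}.
\]
Finally, $\|P_tg-g\|\le t\|\cL_\eps g\|\le t\sqrt{2m}$. Hence $\trel\ge c/\sqrt m$, which is the lower bound
for lifts in \cite{EL24}. Eliminating $m$ proves the proposition.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Third-order Langevin dynamics can be polynomially faster than underdamped dynamics at every constant
friction, both for annealing and at fixed temperature. The advantage appears in continuous time and comes
from the frequency dependence of memory friction. It remains polynomial when time is measured in units of
$K^{-1/2}$, the natural step size of an explicit integrator.

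Our objectives were designed to exhibit this effect, and we do not claim that it explains the experiments
of \cite{WZ26b}. We have not treated discretizations, or frictions that are matrix-valued or depend on time
or position. Nor do we know the optimal exponents. For relaxation times, the smallest $\theta$ for which
$\sqrt K\inf_\Gamma\tu(\Gamma)\le C(\sqrt K\,\trel)^\theta$ holds for all potentials lies between $7/6$ and
$2$, by Theorem~\ref{thm:relax} and Proposition~\ref{prop:ceiling}.

\end{document}
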